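# Growth Rates and a Critical Parameter for the Broyden Class of Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theory of quasi-Newton matrices assumes that one Hessian, usually positive definite, eventually explains the secant pairs. We ask how the restricted Broyden class behaves when this fails. Its parameter $\phi$ is held constant, with $\phi=0$ giving DFP and $\phi=1$ giving BFGS. For stationary ergodic pairs of positive curvature that satisfy a logarithmic moment condition and a general position condition, we find the exponential growth rate of every eigenvalue for every $\phi\in[0,1)$. There is a critical value $\phi_c<1$. For $\phi_c<\phi<1$ the matrices forget their initial value and converge in distribution to a positive definite matrix, while for $0<\phi\le\phi_c$ their norms tend to infinity in probability. If the pairs are also independent, then $1-\phi_c$ is exactly the asymptotic factor by which BFGS shrinks the determinant per step. For deterministic, uniformly linearly independent pairs with bounded length ratios and angles at most $\theta$, the part of the class that guarantees bounded matrices and inverses is exactly $\sin^2\theta<\phi<1$.

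Key words: quasi-Newton algorithms, matrix updates, Broyden class, Lyapunov exponents, Riccati equation

## 1. Introduction

This paper concerns the long-run behavior of the $N\times N$ matrices, $N\ge2$, generated by

$$H_{k+1}=A_k\Big(H_k-\phi\,\frac{H_ks_ks_k^tH_k}{s_k^tH_ks_k}\Big)A_k^t+\frac{y_ky_k^t}{y_k^ts_k},\qquad A_k=I-\frac{y_ks_k^t}{y_k^ts_k}.\tag{1.1}$$

Here $H_0$ is positive definite, $y_k^ts_k>0$, and $0\le\phi\le1$. This is the restricted Broyden class. The choice $\phi=0$ is the DFP update, which is linear in $H_k$, and $\phi=1$ is the BFGS update.

Boggs and Tolle [1] detached (1.1) from optimization. They treated the pairs $(s_k,y_k)$ as given data and the whole class as a perturbation of its linear member. They kept one assumption from the optimization setting: $y_k-Fs_k$ is asymptotically negligible for a fixed positive definite $F$. The assumption fails when the pairs come from sampled Hessians or carry persistent noise. It also fails for the indefinite Hessian of a Lagrangian, a case for which [1] has no Broyden class result unless the steps approach a subspace on which $F$ is positive definite.

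We ask what remains without that assumption. The matrices can no longer be expected to converge. For which $\phi$ do they still stay well conditioned and forget $H_0$, and how fast do they degenerate otherwise?

For stationary ergodic pairs satisfying conditions (A1) and (A2) of Section 2, the linear update determines the answer. Let $\chi_1\ge\dots\ge\chi_N$ be the Lyapunov exponents of the products $A_{k-1}\cdots A_0$, and write $x^+=\max\{x,0\}$. We show that, for $0\le\phi<1$, the $i$th largest eigenvalue satisfies almost surely

$$\lim_{k\to\infty}\frac1k\log\lambda_i(H_k)=\min\{2\chi_i^+,\ \ell(\phi)\},\tag{1.2}$$

where

$$\ell(\phi)=\min\Big\{r\ge0:\ \sum_i(2\chi_i-r)^+\le-\log(1-\phi)\Big\}.$$

Thus the nonlinear term in (1.1) removes a total of at most $-\log(1-\phi)$ from the growth rates, beginning with the largest. It removes all growth once $\phi$ reaches

$$\phi_c=1-\exp\Big(-2\sum_i\chi_i^+\Big).\tag{1.3}$$

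A value $\phi\in(0,1)$ gives a stable stationary regime if and only if $\phi>\phi_c$. For independent pairs with $\phi_c>0$, both DFP and BFGS become exponentially ill conditioned, although an interval of updates between them does not.

Earlier convergence results for the matrices presuppose a Hessian to be approximated. This applies to Ge and Powell [2], Stoer [3], and Conn, Gould, and Toint [4], and to the recent rates for greedy and random steps [5], [6]. When the steps come from a Wolfe line search on a uniformly convex function, Byrd, Nocedal, and Yuan [7] prove convergence of the iterates for every $\phi\in(0,1]$, so no positive threshold appears there. Li [8] reports numerically that BFGS diverges easily with noisy pairs. Berglund, Zhang, and Johansson [9] obtain bounded matrices under noise by giving up the secant condition.

The closest precedent for (1.3) is in control theory. Formula (1.1) has the form of the modified Riccati equation of Sinopoli et al. [10], with one scalar measurement and with $\phi$ as the arrival probability. For constant coefficients, the critical value of that equation is known to be $1-\prod|\mu_i|^{-2}$, the product being taken over the unstable eigenvalues [11], [12]. Bougerol [13] treats stationary random coefficients for the unmodified Riccati equation. We know of no earlier form of (1.2), or of (1.3) for random coefficients.

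Several of our tools are borrowed. The volume estimate is of the kind used in data-rate theorems [14]. Starting a monotone recursion in the remote past goes back to Loynes [15]. Contraction by monotonicity and concavity is used for random Riccati equations in [16]. The main new step is the matching upper bound in Section 4.

Section 2 states the hypotheses, and Section 3 collects deterministic properties of the update. In Section 4 we prove (1.2) and its counterpart for BFGS. Section 5 establishes the transition at $\phi_c$, including the critical case. Section 6 gives the sharp worst-case result for deterministic pairs. Section 7 applies the theory to indefinite Hessians and to isotropic pairs, and Section 8 discusses its limitations.

## 2. Problem formulation

The update is unchanged when $s_k$ and $y_k$ are multiplied by the same scalar, so we normalize $y_k^ts_k=1$. Set $\omega=1-\phi$. For positive semidefinite $X$ define

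$$S_k(X)=X-\phi\,\frac{Xs_ks_k^tX}{s_k^tXs_k},\qquad U_k(X)=A_kS_k(X)A_k^t+y_ky_k^t,$$

with $S_k(X)=X$ if $Xs_k=0$. A *solution* is a sequence satisfying $H_{k+1}=U_k(H_k)$.

We use two standard facts. The map $U_k$ preserves positive definiteness. Also, the inverse of the BFGS update of $H$ with the pair $(s,y)$ is the DFP update of $H^{-1}$ with the pair $(y,s)$, and conversely.

**Definition 2.1:** A stationary ergodic sequence of normalized pairs $(s_k,y_k)$, $k\in\mathbb Z$, is *admissible* if

(A1) $E\log(1+|s_0|^2+|y_0|^2)<\infty$;

(A2) $P(v^ts_0=0)=P(v^ty_0=0)=0$ for every nonzero random vector $v$ that is a measurable function of the pairs with negative index.

Indexing by all integers is no restriction, since a one-sided stationary sequence can be extended. For independent pairs, (A2) says that neither $s_0$ nor $y_0$ lies in a fixed hyperplane through the origin with positive probability. In general, (A2) implies that almost surely any $N$ consecutive $s_k$, and any $N$ consecutive $y_k$, are linearly independent. To see this, take $v$ orthogonal to the preceding vectors. No relation between $s_k$ and $y_k$ is assumed beyond $y_k^ts_k=1$.

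Let $\theta_k$ be the angle between $s_k$ and $y_k$. The singular values of the projection $A_k$ are $|s_k||y_k|=1/\cos\theta_k$, then $1$ repeated $N-2$ times, and $0$. Put $T_k=A_{k-1}\cdots A_0$.

The theorem of Furstenberg and Kesten [17] states that, for a stationary ergodic matrix sequence whose norm has integrable $\log^+$, the quantity $k^{-1}\log\|\text{product of the first }k\text{ terms}\|$ converges almost surely to a constant in $[-\infty,\infty)$. Applied to the exterior powers $\Lambda^mA_k$, it gives constants $\chi_1\ge\dots\ge\chi_N=-\infty$ for which the singular values satisfy

$$\frac1k\log\sigma_i(T_k)\to\chi_i,\qquad \frac1k\log\|\Lambda^mT_k\|\to\Gamma_m:=\chi_1+\dots+\chi_m .\tag{2.1}$$

Since $\|\Lambda^mA_k\|\le1/\cos\theta_k$, the number (1.3) satisfies

$$0\le\phi_c\le1-\exp(E\log\cos^2\theta_0)<1 .\tag{2.2}$$

For $\phi<1$ and $r\ge0$ we set

$$D(r)=\log\omega+\max_{1\le m\le N}(2\Gamma_m-mr).$$

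Because the $\chi_i$ are ordered and $\log\omega\le0$,

$$D(r)^+=\Big(\log\omega+\sum_i(2\chi_i-r)^+\Big)^+.\tag{2.3}$$

## 3. Notation and preliminary results

Inequalities between symmetric matrices refer to the positive semidefinite order. We write $\|\cdot\|$ for the operator norm and $\mathrm{vol}(B|V)$ for the factor by which $B$ multiplies volumes in a subspace $V$. A sequence tends to zero R-linearly if it is $O(\rho^k)$ for some $\rho<1$. For random sequences, $\rho$ and the implied constant may be random.

Birkhoff's ergodic theorem will be used for stationary sequences whose positive part is integrable. We also use the following consequence of it, obtained from the shift by $N$.

(E) If $\delta_k\in(0,1]$ is stationary, then the averages of $\delta_0,\delta_N,\delta_{2N},\dots$ converge almost surely to a positive limit.

The propositions of this section hold for arbitrary normalized pairs.

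**Proposition 3.1:** On positive semidefinite matrices, $S_k$ is positively homogeneous, monotone, and superadditive. It is nonincreasing in $\phi$ and satisfies $\omega X\le S_k(X)\le X$. Consequently $U_k$ is monotone and concave.

**Proof:** Each assertion follows from

$$x^tS_k(X)x=\omega\,x^tXx+\phi\min_{\tau\in\mathbb R}\,(x-\tau s_k)^tX(x-\tau s_k).\qquad\bullet$$

**Proposition 3.2:** Let $H_k$ and $H_k'$ be the solutions starting from $H_0>0$ and $2H_0$. Define $Z_0=H_0$ and $Z_{k+1}=A_kS_k(Z_k)A_k^t$. Then $Z_k\le H_k$ and $Z_k\le H_k'-H_k$. Moreover, for $1\le m\le N$,

$$\lambda_1(Z_k)\cdots\lambda_m(Z_k)\ \ge\ \omega^k\,\lambda_N(H_0)^m\,\|\Lambda^mT_k\|^2 .\tag{3.1}$$

**Proof:** The first two inequalities follow by induction from monotonicity and superadditivity. If $Xs_k\ne0$, then $S_k(X)=X^{1/2}(I-\phi ee^t)X^{1/2}$ for a unit vector $e$. Every eigenvalue of $\Lambda^m(I-\phi ee^t)$ is $1$ or $\omega$. Hence $\Lambda^mS_k(X)\ge\omega\Lambda^mX$, and this is also true if $Xs_k=0$. By induction,

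$$\Lambda^mZ_k\ge\omega^k(\Lambda^mT_k)(\Lambda^mH_0)(\Lambda^mT_k)^t.$$

Taking norms gives (3.1). •

Let $W_{k,n}$ be the value at time $k$ of the solution started from the zero matrix at time $k-n$. By monotonicity, $W_{k,n}$ is nondecreasing in $n$, and $H_k\ge W_{k,n}$ for $k\ge n$.

**Proposition 3.3:** Let $\phi<1$. If $y_{k-n},\dots,y_{k-1}$ span $\mathbb R^N$, then $W_{k,n}>0$. If the pairs in this range have norms at most $K$ and $\sum y_jy_j^t\ge\sigma I$ with $\sigma>0$, then $W_{k,n}\ge\sigma'I$, where $\sigma'>0$ depends only on $\omega,n,K,\sigma$. Finally, for $H>0$,

$$\|U_k(H)^{-1}\|\le\omega^{-1}\|H^{-1}\|+|s_k|^2.\tag{3.2}$$

**Proof:** Since $S_j(X)\ge\omega X$, we have $W_{k,n}\ge\omega^n\sum_jz_jz_j^t$, where $z_j=A_{k-1}\cdots A_{j+1}y_j$. The matrix with columns $z_j$ equals the matrix with columns $y_j$ times a unit triangular matrix. The entries of that factor, and of its inverse, are polynomials in the numbers $s_i^ty_j$. This proves the first two assertions.

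For (3.2), note that $U_k(H)$ is at least the DFP update of $\omega H$. The inverse of that update is

$$G-\frac{Gy_ky_k^tG}{y_k^tGy_k}+s_ks_k^t,\qquad G=(\omega H)^{-1}.\qquad\bullet$$

**Proposition 3.4:** Let $H_k$ and $H_k^*$ be positive definite solutions, and let $\varepsilon_k$ be the least number with $-\varepsilon_kH_k^*\le H_k-H_k^*\le\varepsilon_kH_k^*$. If $W_{k+n,n}\ge\delta H^*_{k+n}$ with $\delta\ge0$, then $\varepsilon_{k+n}\le(1-\delta)\varepsilon_k$. In particular, $\varepsilon_k$ is nonincreasing.

**Proof:** The map $\Psi=U_{k+n-1}\circ\dots\circ U_k$ is monotone and concave, and $\Psi(0)=W_{k+n,n}\le H^*_{k+n}$. Thus $\delta\le1$. Concavity gives

$$\Psi(\tau H_k^*)\ge\tau H^*_{k+n}+(1-\tau)\Psi(0)\qquad(0\le\tau\le1),$$

and the reverse inequality for $\tau\ge1$. Apply these with $\tau=(1-\varepsilon_k)^+$ and $\tau=1+\varepsilon_k$, and use monotonicity. •

## 4. Growth rates of the eigenvalues

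In this section the pairs are admissible, and $0\le\phi<1$ until Theorem 4.4. We shall show that the loss of a factor $\omega$ per step, allowed for in (3.1), really occurs as long as some eigenvalue is growing.

Fix $r\ge0$, and put $B_k=e^{-r/2}A_k$ and $\beta_k=1+|y_k|^2$. Consider the comparison recursion

$$X_{k+1}=B_kS_k(X_k)B_k^t+\beta_kI.\tag{4.1}$$

Let $X_k^{(n)}$ be its value at time $k$ when it is started from $I$ at time $k-n$. Since $X_k^{(1)}\ge I$, monotonicity shows that $X_k^{(n)}$ is nondecreasing in $n$. Therefore

$$Y_k=\lim_{n\to\infty}\big(X_k^{(n)}\big)^{-1}$$

exists. It is stationary and depends only on the pairs with index less than $k$. Its null space $V_k$ records the directions of unbounded growth. Let $\pi_k$ be the product of the nonzero eigenvalues of $Y_k$, with $\pi_k=1$ if there are none. Finally, put

$$g_k^{(n)}=\log\det X_{k+1}^{(n+1)}-\log\det X_k^{(n)}.$$

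**Proposition 4.1:** As $n\to\infty$, $g_k^{(n)}$ decreases to an integrable limit $g_k$. Almost surely,

$$0\le\limsup_{k\to\infty}\frac1k\log\det X_k^{(k)}\le Eg_0.\tag{4.2}$$

**Proof:** For $X>0$, the rank one formulas give

$$\det S_k(X)=\omega\det X,\qquad S_k(X)^{-1}=X^{-1}+\frac{\phi}{\omega}\,\frac{s_ks_k^t}{s_k^tXs_k}.\tag{4.3}$$

For $G>0$, $\beta>0$, and any square matrix $B$, we also have

$$\det(\beta I+BG^{-1}B^t)=\frac{\det(\beta G+B^tB)}{\det G},\tag{4.4}$$

$$(\beta I+BG^{-1}B^t)^{-1}=\beta^{-1}\big[I-B(\beta G+B^tB)^{-1}B^t\big].\tag{4.5}$$

Put $G_k^{(n)}=S_k(X_k^{(n)})^{-1}$. Then (4.3) and (4.4) yield

$$g_k^{(n)}=\log\omega+\log\det\big(\beta_kG_k^{(n)}+B_k^tB_k\big).\tag{4.6}$$

The matrices $G_k^{(n)}$ are nonincreasing in $n$ and at most $I/\omega$. So $g_k^{(n)}$ is nonincreasing in $n$. It is bounded above by $N\log(\beta_k/\omega+\|B_k\|^2)$, which is integrable by (A1).

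Now $\log\det X_k^{(k)}=\sum_{j<k}g_j^{(j)}$, and $g_j^{(j)}\le g_j^{(n)}$ for $j\ge n$. By the ergodic theorem, the upper limit in (4.2) is at most $Eg_0^{(n)}$ for every $n$. Monotone convergence gives the bound $Eg_0$. The upper limit is nonnegative because $X_k^{(k)}\ge I$. Hence $Eg_0\ge0$, and $g_0$ is integrable. •

**Proposition 4.2:** We have $Eg_0\le D(r)^+$. If $D(r)<0$, then $\sup_n\|X_0^{(n)}\|<\infty$ almost surely.

**Proof:** Consider first the event $V_k\ne\{0\}$. Let $\Pi$ be the orthogonal projection onto $V_k$, and let $v$ be its first nonzero column. This vector is determined by the pairs before time $k$, so $v^ts_k\ne0$ almost surely, by (A2). The Cauchy–Schwarz inequality gives

$$(v^ts_k)^2\le\big(s_k^tX_k^{(n)}s_k\big)\,\big(v^t(X_k^{(n)})^{-1}v\big).$$

The last factor tends to zero, so $s_k^tX_k^{(n)}s_k\to\infty$. By (4.3), $G_k^{(n)}\to Y_k$. Thus (4.6) becomes, in the limit,

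$$g_k=\log\omega+\log\det M,\qquad M=\beta_kY_k+B_k^tB_k.\tag{4.7}$$

Since $g_k$ is finite, $M$ is nonsingular. In particular, $B_k$ is injective on $V_k$.

The right side of (4.5), with $\beta=\beta_k$ and $B=B_k$, is therefore continuous at $G=Y_k$. Along $G=G_k^{(n)}$ it tends to $Y_{k+1}$, so it does the same along $G=Y_k+\epsilon I$. Thus, as $\epsilon\downarrow0$, the matrices

$$X_\epsilon=\beta_kI+B_k(Y_k+\epsilon I)^{-1}B_k^t$$

satisfy

$$X_\epsilon^{-1}\to Y_{k+1},\qquad \epsilon X_\epsilon\to B_k\Pi B_k^t.\tag{4.8}$$

Multiplying these limits gives $Y_{k+1}B_k\Pi B_k^t=0$. Hence $B_kV_k\subset V_{k+1}$, and $\dim V_{k+1}\ge\dim V_k$.

This last inequality is trivial when $V_k=\{0\}$, so it holds almost surely. By stationarity and ergodicity, $\dim V_k$ is almost surely a constant $m$.

Suppose that $m\ge1$. Then $B_kV_k=V_{k+1}$, and we compute $\lim\epsilon^m\det X_\epsilon$ in two ways. By (4.4) the limit is $\det M/\pi_k$. By (4.8), the product of the $m$ largest eigenvalues of $\epsilon X_\epsilon$ tends to $\mathrm{vol}(B_k|V_k)^2$, and the product of the $N-m$ smallest eigenvalues of $X_\epsilon$ tends to $1/\pi_{k+1}$. Comparing the two values and using (4.7), we obtain

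$$g_k=\log\omega+2\log\mathrm{vol}(B_k|V_k)+\log\pi_k-\log\pi_{k+1}.$$

The volume factors multiply along the sequence $V_k$. Therefore

$$\sum_{j<k}g_j\le k\log\omega-kmr+2\log\|\Lambda^mT_k\|+\log\pi_0-\log\pi_k.$$

Divide by $k$. The left side tends to $Eg_0$, and $k^{-1}\log\pi_k\to0$ in probability by stationarity. From (2.1) we conclude that

$$0\le Eg_0\le\log\omega+2\Gamma_m-mr\le D(r).$$

In particular, $m\ge1$ is impossible when $D(r)<0$.

If $m=0$, then $X_k^{(n)}\to Y_k^{-1}$ and $g_k=\log\pi_k-\log\pi_{k+1}$. The same summation gives $Eg_0=0$. •

Varying $r$ now separates the individual eigenvalues.

**Theorem 4.3:** Let the pairs be admissible and let $0\le\phi<1$. Almost surely, for every $H_0>0$ and every $i$,

$$\lim_{k\to\infty}\frac1k\log\lambda_i(H_k)=\min\{2\chi_i^+,\ell(\phi)\}.$$

**Proof:** Put $C=\max\{1,\|H_0\|\}$. Induction with Proposition 3.1 gives $e^{-rk}H_k\le CX_k^{(k)}$. Hence $I+e^{-rk}H_k\le(1+C)X_k^{(k)}$, and Propositions 4.1 and 4.2 give the upper bound in

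$$\lim_{k\to\infty}\frac1k\log\det(I+e^{-rk}H_k)=D(r)^+.\tag{4.9}$$

For the lower bound, the determinant is at least one. It is also at least $e^{-mrk}\lambda_1(H_k)\cdots\lambda_m(H_k)$ for each $m$, and (3.1) and (2.1) apply. Outside one null set, (4.9) holds for all rational $r\ge0$ and all $H_0$.

We next show that no eigenvalue decays exponentially. By Proposition 3.3 and (A2), there is $\delta>0$ such that the event $W_{k,N}\ge\delta I$ has positive probability. Let $k'\le k$ be the last time at which it occurs. The ergodic theorem gives $k'/k\to1$. For large $k$ we have $H_{k'}\ge\delta I$, so (3.2) yields

$$\log(1+\|H_k^{-1}\|)\le\log(1+\delta^{-1})+\sum_{k'\le j<k}\log(\omega^{-1}+|s_j|^2).$$

By (A1) and the ergodic theorem, the right side is $o(k)$.

It follows that the vectors $\big(k^{-1}\log\lambda_i(H_k)\big)_{i}$ are bounded, and that each limit point satisfies $e_1\ge\dots\ge e_N\ge0$. By (4.9), (2.3), and continuity in $r$,

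$$\sum_i(e_i-r)^+=\Big(\log\omega+\sum_i(2\chi_i-r)^+\Big)^+\qquad\text{for all }r\ge0.\tag{4.10}$$

The right derivative of the left side is minus the number of $e_i$ exceeding $r$. So (4.10) has at most one ordered nonnegative solution.

It remains to check that $e_i=\min\{2\chi_i^+,\ell\}$, with $\ell=\ell(\phi)$, is a solution. For $r\ge\ell$ both sides vanish. For $0\le r<\ell$ we have

$$(e_i-r)^+=(2\chi_i-r)^+-(2\chi_i-\ell)^+,$$

and $\sum_i(2\chi_i-\ell)^+=-\log\omega$ because $\ell>0$. Summing over $i$ gives (4.10). •

The BFGS update behaves differently from the limit of these formulas as $\phi\uparrow1$.

**Theorem 4.4:** Let the pairs be admissible and let $\phi=1$. Assume either that the pairs are independent, or that $y_k=Fs_k$ for a fixed nonsingular symmetric $F$. Almost surely, for every $H_0>0$,

$$\lim_{k\to\infty}\frac1k\log\lambda_{N+1-i}(H_k)=-2\chi_i^+,\qquad \lim_{k\to\infty}(\det H_k)^{1/k}=1-\phi_c.$$

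**Proof:** The inverses $H_k^{-1}$ form a DFP sequence for the admissible pairs $(y_k,s_k)$, whose projections are the matrices $A_k^t$. For independent pairs, $A_{k-1}^t\cdots A_0^t=(A_0\cdots A_{k-1})^t$ has the same distribution as $T_k^t$. If $y_k=Fs_k$, then $A_k^t=F^{-1}A_kF$. In either case the Lyapunov exponents are again the $\chi_i$. Now apply Theorem 4.3 with $\phi=0$, for which $\ell(0)=2\chi_1^+$. •

Under the hypotheses of Theorem 4.4, the condition number has exponential rate $2\chi_1^+$ for both DFP and BFGS. For $0<\phi<1$ its rate is $\ell(\phi)$, which vanishes exactly when $\phi\ge\phi_c$.

## 5. The critical parameter

A zero growth rate does not by itself imply stability. The next theorem settles that question.

**Theorem 5.1:** Let the pairs be admissible and let $0<\phi<1$.

(i) If $\phi>\phi_c$, there is a unique positive definite solution $H_k^*$ that is jointly stationary with the pairs. Almost surely, for every $H_0>0$,

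$$\|H_k-H_k^*\|\to0\quad\text{R-linearly}.\tag{5.1}$$

In particular, $H_k$ converges in distribution to $H_0^*$, and both $H_k$ and $H_k^{-1}$ are bounded in probability.

(ii) If $\phi\le\phi_c$, then $\|H_k\|\to\infty$ in probability for every $H_0>0$, and there is no stationary positive definite solution.

**Proof:** Suppose first that $\phi\ge\phi_c$ and that

$$\sup_n\|W_{0,n}\|<\infty\quad\text{almost surely}.\tag{5.2}$$

Then $H_k^*=\lim_nW_{k,n}$ exists and is stationary. It is positive definite by Proposition 3.3. It is a solution because $W_{k+1,n+1}=U_k(W_{k,n})$ and $U_k$ is continuous on positive definite matrices.

Let $\delta_k\in(0,1]$ be the largest number with $W_{k+N,N}\ge\delta_kH_{k+N}^*$. Proposition 3.4 gives

$$\varepsilon_{iN}\le\varepsilon_0\exp\Big(-\sum_{j<i}\delta_{jN}\Big).$$

By (E) and the monotonicity of $\varepsilon_k$, this sequence tends to zero R-linearly. Since $\ell(\phi)=0$, Theorem 4.3 gives $\|H_k^*\|=e^{o(k)}$. This proves (5.1). The difference between $H_k^*$ and another stationary solution would be stationary and would tend to zero, so $H_k^*$ is unique.

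If $\phi>\phi_c$, then $D(0)<0$. With $r=0$ we have $W_{0,n}\le X_0^{(n)}$, and Proposition 4.2 yields (5.2). This proves (i).

For $\phi<\phi_c$, part (ii) follows from Theorem 4.3, because $\ell(\phi)>0$. It remains to treat $\phi=\phi_c>0$. If $W_{k,n}$ is bounded in $n$, then so is $W_{k+1,n}$. By ergodicity, the event in (5.2) therefore has probability zero or one.

Suppose it has probability one, and apply Proposition 3.2 with $H_0=H_0^*$. By (5.1), $\|Z_k\|\le\|H_k'-H_k^*\|\to0$ R-linearly. On the other hand, let $m\ge1$ be the number of positive exponents. Then $\log\omega+2\Gamma_m=0$, and (3.1) gives $\|Z_k\|^m\ge e^{-o(k)}$. This is a contradiction.

Thus $\|W_{0,n}\|\to\infty$ almost surely. Every solution satisfies $H_k\ge W_{k,k}$, and $W_{k,k}$ has the distribution of $W_{0,k}$. Part (ii) follows. •

The boundedness in (i) extends to variable parameters. Suppose that the $\phi_k$ are chosen by any rule from a compact interval contained in $(\phi_c,1)$. By Proposition 3.1, $H_k$ lies between the solutions for the two endpoints. Hence $H_k$ and $H_k^{-1}$ are again bounded in probability.

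## 6. Results for deterministic pairs

If every angle $\theta_k$ is at most $\theta$, then (2.2) gives $\phi_c\le\sin^2\theta$. We now show that $\sin^2\theta$ is the exact worst-case threshold when no randomness is assumed.

**Definition 6.1:** Let $0<\theta<\pi/2$. A sequence of normalized pairs is *$\theta$-regular* if $\theta_k\le\theta$ for all $k$ and there are constants $K$, $n$, and $\sigma>0$ such that, for all $k$,

$$|s_k|,|y_k|\le K,\qquad \sum_{j=k}^{k+n-1}s_js_j^t\ge\sigma I,\qquad \sum_{j=k}^{k+n-1}y_jy_j^t\ge\sigma I.$$

**Theorem 6.1:** If $\sin^2\theta<\phi<1$, then for every $\theta$-regular sequence and every $H_0>0$, the matrices $H_k$ and $H_k^{-1}$ are bounded. The difference of any two positive definite solutions tends to zero R-linearly.

For every other $\phi\in[0,1]$ and every $N\ge2$, there is a $\theta$-regular sequence for which $H_k$ or $H_k^{-1}$ is unbounded, whatever the choice of $H_0>0$.

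**Proof:** Let $p_k=H_ks_k/(s_k^tH_ks_k)^{1/2}$. Since $(H_k-p_kp_k^t)s_k=0$, the update can be written

$$H_{k+1}=H_k-p_kp_k^t+\omega(A_kp_k)(A_kp_k)^t+y_ky_k^t.\tag{6.1}$$

Suppose that $\sin^2\theta<\phi<1$, and put $\kappa=1-\omega/\cos^2\theta>0$. Then

$$\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k-\kappa|p_k|^2+K^2.$$

Below, $C_1,C_2,C_3$ are positive constants independent of $k$, and sums run over $k\le j<k+n$. From (6.1), $\|H_{j+1}-H_j\|\le C_1(1+|p_j|^2)$. Also $s_j^tH_js_j=(s_j^tp_j)^2\le K^2|p_j|^2$. Hence

$$\sigma\operatorname{tr}H_k\le\sum_js_j^tH_ks_j\le C_2\Big(1+\sum_j|p_j|^2\Big),$$

where we may take $C_2>\kappa\sigma$. It follows that

$$\operatorname{tr}H_{k+n}\le(1-\kappa\sigma/C_2)\operatorname{tr}H_k+C_3.$$

Thus $H_k$ is bounded. Proposition 3.3 bounds $H_k^{-1}$. Proposition 3.4 then applies with a fixed $\delta>0$, which gives the R-linear rate.

For the converse, first let $N=2$ and take

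$$s_k=(\cos k\theta,\sin k\theta)^t,\qquad y_k=s_{k-1}/\cos\theta,\qquad u_k=(-\sin k\theta,\cos k\theta)^t.$$

This sequence is $\theta$-regular. We have $s_k^tu_{k-1}=\sin\theta\ne0$ and $A_ku_{k-1}=u_k/\cos\theta$. Consequently

$$A_kS_k(u_{k-1}u_{k-1}^t)A_k^t=\frac{\omega}{\cos^2\theta}\,u_ku_k^t.\tag{6.2}$$

For $N>2$, place these vectors in the first two coordinates. After each pair insert $N-2$ pairs with $s=y$, running through the remaining coordinate vectors. On the inserted steps the map $X\mapsto AS(X)A^t$ fixes $u_ku_k^t$.

Any $H_0>0$ exceeds a positive multiple of $u_{-1}u_{-1}^t$. If $\phi<\sin^2\theta$, then (6.2) shows that the matrices $Z_k\le H_k$ of Proposition 3.2 grow exponentially.

If $\phi=\sin^2\theta$, then $\|Z_k\|$ stays bounded away from zero. Were $H_k$ bounded, Propositions 3.3 and 3.4 would give $H_k'-H_k\to0$. This contradicts $Z_k\le H_k'-H_k$.

Finally, for $\phi=1$, interchange $s_k$ and $y_k$ in the example and apply the case $\phi=0$ to $H_k^{-1}$. •

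## 7. Applications

We first return to a fixed Hessian, which is now allowed to be indefinite. The hypotheses below hold, for example, when $F$ has a positive eigenvalue, directions are drawn independently and uniformly from the sphere, and those with $s^tFs\le0$ are discarded.

**Theorem 7.1:** Let the pairs be admissible, with $y_k=Fs_k$, where $F$ is symmetric and nonsingular and has $\nu\ge1$ negative eigenvalues. Then $\chi_\nu>0>\chi_{\nu+1}$, and hence $0<\phi_c<1$.

Almost surely, exactly $\nu$ eigenvalues grow exponentially under DFP, and exactly $\nu$ eigenvalues decay exponentially under BFGS. For $\phi_c<\phi<1$, the matrices and their inverses are bounded in probability.

**Proof:** Put $Q(u)=u^tF^{-1}u$. If $u_{j+1}=A_ju_j$, then

$$Q(u_{j+1})=Q(u_j)-(s_j^tu_j)^2.$$

If $s_j^tu_j=0$ for $N$ consecutive indices, then $u_j$ is constant over them and orthogonal to $N$ independent vectors, so it is zero. Thus $Q(u_k)-Q(u_{k+N})$ is a positive definite form in $u_k$. Hence there is a stationary sequence $\delta_k\in(0,1/2]$ with

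$$Q(u_{k+N})\le Q(u_k)-\delta_k|Q(u_k)|.$$

Let $k=iN$. If $u_0$ lies in the negative spectral subspace of $F$, then

$$|Q(u_k)|\ge|Q(u_0)|\prod_{j<i}(1+\delta_{jN}).$$

That subspace has dimension $\nu$, so (E) gives $\chi_\nu>0$.

The vectors $u_0$ for which $u_k=T_ku_0$ lies in the positive spectral subspace form a subspace of dimension at least $N-\nu$. For these vectors $Q(u_j)\ge0$ whenever $j\le k$. Therefore

$$|u_k|^2\le\|F\|\,Q(u_k)\le\|F\|\,Q(u_0)\prod_{j<i}(1-\delta_{jN}),$$

and (E) gives $\chi_{\nu+1}<0$. The other assertions follow from (2.2) and Theorems 4.3, 4.4, and 5.1. •

Thus DFP and BFGS both reveal the number of negative eigenvalues of $F$, although every step has positive curvature.

In our second application the critical value can be computed explicitly.

**Theorem 7.2:** Let the pairs be independent and identically distributed, satisfy (A1), and make a fixed angle $\theta\in(0,\pi/2)$. Suppose their distribution is unchanged when the same orthogonal matrix is applied to $s_k$ and $y_k$. Then the pairs are admissible. For $N=2$,

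$$\phi_c=(1-4\cos^2\theta)^+,$$

and

$$\lim_{N\to\infty}\phi_c=\begin{cases}0,&\theta\le\pi/4,\\ \cos^22\theta,&\theta>\pi/4.\end{cases}$$

**Proof:** The unit vectors $\hat s$ and $\hat y$ along $s_0$ and $y_0$ are each uniformly distributed, which gives (A2). Put $c=\cos\theta$. Fix a subspace $V$ of dimension $1\le m<N$, and let $a$ and $b$ be the projections of $\hat s$ and $\hat y$ onto it. Using an orthonormal basis of $V$ whose first vector is parallel to $a$, we find

$$v_m:=\mathrm{vol}(A_0|V)^2=(1-a^tb/c)^2+|a|^2(1-|b|^2)/c^2.\tag{7.1}$$

As in Newman [18], invariance makes the successive factors $\mathrm{vol}(A_k|T_kV)^2$ independent copies of $v_m$. The norm of $\Lambda^mT_k$ is comparable to the largest of its volume factors on the coordinate subspaces. The strong law therefore gives $2\Gamma_m=E\log v_m$.

For $N=2$, we have $v_1=\cos^2\alpha/c^2$ with $\alpha$ uniformly distributed. Hence $e^{2\chi_1}=1/(4c^2)$, which gives the first formula.

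In general, the squared length of the projection onto $V$ of a uniform unit vector has a beta distribution with mean $\tau=m/N$ and variance $O(1/N)$. By polarization, $a^tb$ has mean $\tau c$ and variance $O(1/N)$. So (7.1) gives, uniformly in $m$,

$$E|v_m-f(m/N)|=O(N^{-1/2}),\qquad f(\tau)=(1-\tau)(1+\tau\tan^2\theta).$$

By Jensen's inequality, the upper limit of $\max_{0\le m<N}e^{2\Gamma_m}$, with $\Gamma_0=0$, is at most $\max_{[0,1]}f$. This maximum of $f$ is $1$ if $\theta\le\pi/4$. Otherwise it is $1/\sin^22\theta$, attained at an interior point $\tau^*$.

In the latter case take $m=\lfloor\tau^*N\rfloor$. Then $v_m$ is bounded above and is at least $|a|^2(1-|b|^2)$. The beta variables $|a|^2$ and $1-|b|^2$ have reciprocals with bounded means as $N\to\infty$. Hence $\log v_m$ is uniformly integrable, and $E\log v_m\to\log f(\tau^*)$. Since $1/(1-\phi_c)=\max_{0\le m<N}e^{2\Gamma_m}$, the result follows. •

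Any pair making an angle $\theta$ satisfies $y=Fs$ for a positive definite $F$ of condition number $(1+\sin\theta)/(1-\sin\theta)$. The instabilities in Theorems 6.1 and 7.2 can therefore be produced by well-conditioned positive definite Hessians that vary from step to step.

## 8. Final comments

In [1], the DFP and BFGS updates were found to have identical convergence properties for positive definite starting matrices. Theorem 4.4 shows that, under its hypotheses, their condition numbers also grow at the same rate when no positive definite Hessian explains the pairs. The interior of the class does not interpolate this behavior. The growth disappears on an interval of parameters, and the length of that interval can be read from the determinants of a single BFGS run.

That the stable interval adjoins BFGS should not be taken as an absolute preference for BFGS. It results from holding $\phi$ constant in the direct form (1.1). Holding the parameter constant in the inverse form gives, by the same theorems, a stable interval adjoining DFP.

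The general position condition (A2) cannot simply be replaced by uniform linear independence. In the example of Theorem 6.1 with $N\ge3$, the only positive exponent is $-\log(\cos\theta)/(N-1)$. Formula (1.3) would then give a value below $\sin^2\theta$, yet the matrices are unbounded for all $\phi\le\sin^2\theta$. The inserted steps are orthogonal to the growing direction and contribute no factor $\omega$.

As in [1], the pairs have been treated as given. The theorems of Sections 4, 5, and 7 cover stationary sampling of steps and Hessians. They do not cover a general line search method, where $s_k$ depends on $H_k$. Theorem 6.1 allows such dependence, provided the resulting pairs are $\theta$-regular, but its counterexamples are not claimed to arise from a line search. Whether a comparable threshold exists for pairs generated by a noisy optimization algorithm remains open here.
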